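# Decomposing smooth saddles for successive DC piecewise-affine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how slowly the two bundles of a difference-of-convex (DC) cutting-plane model can grow with the accuracy, if the decomposition may be chosen freely but only once. Let $f$ be smooth near a convex body in $\mathbb R^n$, with a nonsingular Hessian having $p\ge1$ positive and $q\ge1$ negative eigenvalues. We construct one decomposition whose components can both be uniformly approximated within every $\varepsilon$ by $O(\varepsilon^{-n/2+pq/(2n)})$ cuts. For each signature this order is optimal in the worst case. In the plane, the exponent $3/4$ is optimal for an open dense set of such functions, and for these every decomposition with $C^2$ components needs order $\varepsilon^{-1}$ cuts. On a nonempty open subset, a decomposition allowed to depend on $\varepsilon$ needs only $\Theta(\varepsilon^{-7/10})$ cuts. Fixing the decomposition in advance can therefore have a polynomial price.

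**Keywords** DC decomposition · Cutting plane · Bundle size · Piecewise-affine approximation · Ma–Trudinger–Wang tensor

**Mathematics Subject Classification** 90C26 · 41A25 · 52A27

## 1 Introduction

Suppose that a function $f$ is to be replaced, on a convex body $\Omega\subset\mathbb R^n$, by a model
$$g-h, \tag{1}$$
where $g$ and $h$ are maxima of $s$ and $k$ affine functions. The usual source of such models is the following.

**Definition 1** A *decomposition* of $f$ is a pair of convex functions $f_1,f_2:\mathbb R^n\to\mathbb R$ with $f=f_1-f_2$ on $\Omega$. A *cut* of a convex function $\varphi$ is an affine minorant that touches it at a point of $\Omega$. We write $N(\varphi,\varepsilon)$ for the least number of cuts whose maximum is within $\varepsilon$ of $\varphi$ on $\Omega$.

Gaudioso, Giallombardo, Miglionico and Bagirov [7] minimize $f$ through successive models (1), built from two separately managed bundles of cuts of $f_1$ and $f_2$; see also [11]. The bundles change during a run, but the decomposition does not. Since $f$ has many decompositions, we ask which one keeps both $N(f_1,\varepsilon)$ and $N(f_2,\varepsilon)$ small for all $\varepsilon$. We also ask whether anything is lost by choosing it before $\varepsilon$ is known.

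**Definition 2** The function $f$ is a *saddle of signature* $(p,q)$, where $p,q\ge1$ and $p+q=n$, if it is $C^\infty$ near $\Omega$ and its Hessian has $p$ positive and $q$ negative eigenvalues throughout $\Omega$.

Every convex function satisfies $N(\varphi,\varepsilon)=O(\varepsilon^{-n/2})$ [5,6], and this order is exact for smooth strongly convex functions [9]. Criteria for selecting decompositions of quadratics and polynomials are studied in [1,4]. The closest work is that of Pirani [16]. It minimizes, over $C^2$ decompositions, the dimension $d$ spanned by the Hessian ranges of $f_1$, and obtains $O(\varepsilon^{-d/2})$ cuts for $f_1$. The second component is not approximated there. Approximation bounds for the class (1) appear in [3], fitting algorithms in [12,17], and optimal triangulations of quadratic saddles in [2]. We know of no earlier decomposition of a general saddle that lowers the exponent $n/2$ for both components.

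Our results are as follows.

- Every saddle has, for each $\theta\in(0,1)$, a single decomposition with $N(f_1,\varepsilon)=O(\varepsilon^{-(p+\theta q)/2})$ and $N(f_2,\varepsilon)=O(\varepsilon^{-(q+(1-\theta)p)/2})$ (Theorem 1).
- For an open dense set of planar saddles, no decomposition improves either bound to $o(\cdot)$ while keeping the other (Theorem 2). For these saddles, $C^2$ components need order $\varepsilon^{-1}$ cuts in total (Corollary 1). In every dimension, Theorem 1 is sharp under a curvature sign condition (Theorem 3).
- For a nonempty open set of planar saddles, the best total exponent is $3/4$ for a fixed decomposition but $7/10$ for one that depends on $\varepsilon$ (Theorem 4).

Section 2 collects the tools, and Sect. 3 introduces a local model. The decomposition is built in Sect. 4, and lower bounds are proved in Sect. 5. Section 6 treats decompositions that depend on the accuracy, and Sect. 7 concludes.

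## 2 Preliminary results

From now on $f$ is a saddle. We fix convex bodies $\Omega'$ and $\Omega''$, with $\Omega\subset\operatorname{int}\Omega'$ and $\Omega'\subset\operatorname{int}\Omega''$, on which it remains one. The positive constants $C,c$ depend on $f$, $\Omega$ and fixed parameters, while $C_n$ depends only on $n$. We write $T_w\varphi$ for the linearization of $\varphi$ at $w$, and $H_z$ for $\nabla^2f(z)$, viewed as a matrix or as a bilinear form. Define
$$S_z(\xi,\eta)=\nabla^4f(z)[\xi,\xi,\eta,\eta]-2\,\nabla^3f(z)[\xi,\eta]^\top H_z^{-1}\,\nabla^3f(z)[\xi,\eta]. \tag{2}$$
Up to sign, this is the Ma–Trudinger–Wang form [15] of the translation-invariant cost given by the local Legendre transform of $f$; see also [13]. We need only the formula. Note that $S$ is symmetric in $\xi,\eta$ and changes sign with $f$.

For $n=2$, let $\xi^\perp$ be $\xi$ rotated by a right angle and put $\xi^*=H_z^{-1}\xi^\perp$, so that $H_z(\xi,\xi^*)=0$. Set
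$$\Sigma(z,\xi)=S_z(\xi,\xi^*),\qquad \Sigma'(z,\xi)=\frac{d}{dt}\Big|_{t=0}\Sigma(z+t\xi,\xi).$$
These are forms in $\xi$ of degrees four and five.

**Definition 3** A planar saddle is *twisted* if, for some $z_0\in\operatorname{int}\Omega$, the forms $\Sigma(z_0,\cdot)$ and $\Sigma'(z_0,\cdot)$ have no common real zero $\xi\neq0$.

This property is preserved by affine changes of variables and by $f\mapsto-f$.

**Proposition 1** *Twisted saddles are open and dense among planar saddles in the $C^\infty$ topology.*

*Proof* Openness follows from compactness of the unit circle. Adding $t|z-z_0|^4$ to $f$ adds $t$ times a positive definite form to $\Sigma(z_0,\cdot)$. We may thus assume that this form vanishes in only finitely many directions. Adding a homogeneous quintic $P(z-z_0)$ leaves it unchanged and adds $\nabla^5P[\xi,\xi,\xi,\xi^*,\xi^*]$ to $\Sigma'(z_0,\xi)$. This is a nonzero linear functional of $P$, so it suffices to take a small $P$ outside finitely many hyperplanes. □

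The next lemma is a quantitative relative of Hartman's theorem that locally DC functions are DC [10]. It uses the familiar lifting of a grid to a paraboloid.

Let $U$ be a convex body with affine coordinates $Y$. Take as indices those $i\in\mathbb Z^n$ for which $|Y-i|_\infty\le1/2$ somewhere in $U$, and put $V_i=\{z\in U:|Y(z)-i|_\infty\le1\}$. Given $\delta>0$ and functions $F_i$ on $V_i$, their *gluing* is
$$F(z)=\max_{i:\,z\in V_i}\Big\{F_i(z)+5\delta\big(2i^\top Y(z)-|i|^2\big)\Big\}. \tag{3}$$
Gluing is nonexpansive in the uniform norm and commutes with adding a common function.

**Lemma 1** *Suppose that the $F_i$ are continuous and convex, and that $|F_i-\Theta|\le2\delta$ on $V_i$ for one function $\Theta$. Then, near each point, (3) is a maximum over a fixed set of indices. In particular, $F$ is continuous and convex.*

*Proof* Let $i'$ be a lattice point nearest to $Y(z)$. If $|Y(z)-i|_\infty=1$, then $|Y(z)-i|^2-|Y(z)-i'|^2\ge1$, so term $i'$ exceeds term $i$ by at least $\delta$. Hence only the indices with $|Y(z)-i|_\infty<1$ matter near $z$. Convexity is a local property. □

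We will count pieces by an elementary fact. If a continuous convex function on a convex body agrees at each point with one of $m$ affine functions, then it is the maximum of at most $m$ of them.

**Lemma 2** *Let $F$ be convex and bounded on $\Omega'$. Then $F|_\Omega$ has a convex extension $\bar F$ to $\mathbb R^n$ with the following property. If a maximum $h$ of $m$ affine functions satisfies $|F-h|\le\varepsilon\le1$ on $\Omega'$, then $N(\bar F,2\varepsilon)\le m$.*

*Proof* The function $F$ and all such $h$ have a common Lipschitz constant $L$ on $\Omega$. Set $\bar F(z)=\min_{w\in\Omega}\{F(w)+L|z-w|\}$. Shift each piece $\ell$ of $h$ that is active on an open subset of $\Omega$ by $\min_\Omega(F-\ell)\ge-\varepsilon$. The shifted pieces are cuts of $\bar F$, and their maximum is at least $F-2\varepsilon$ on $\Omega$. □

## 3 The local model

A *frame* at $w\in\Omega''$ is a matrix $L$ with $L^\top H_wL=I_{p,q}:=\operatorname{diag}(I_p,-I_q)$. It defines coordinates $(x,y)\in\mathbb R^p\times\mathbb R^q$ by $z=w+L(x,y)$, and boxes
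$$Q(a,b)=\{|x|_\infty\le a,\ |y|_\infty\le b\}.$$
Every point has a frame of uniformly bounded norm. The estimates of this section are uniform over $w$ and over frames of bounded norm.

Put $\phi=f-T_wf$, written in these coordinates. For a small fixed $\rho$, define
$$G(z)=\max_{|u|\le\rho}T_{(u,0)}\phi(z),\qquad K(z)=\max_{|v|\le\rho}\big(-T_{(0,v)}\phi(z)\big),\qquad R=\phi-G+K. \tag{4}$$
Thus $G$ and $K$ are convex envelopes of tangent planes taken along the two coordinate subspaces. The approximation $G-K$ is analogous to the Boolean sums of blending interpolation [8].

For $z$ near $0$, the function $u\mapsto T_{(u,0)}\phi(z)$ has Hessian $-I+O(\rho)$ and gradient
$$\phi_{xx}(u,0)\big(x-u-M(u)y\big),\qquad M(u)=-(\phi_{xx}^{-1}\phi_{xy})(u,0)=O(|u|). \tag{5}$$
The same holds symmetrically for $K$. Hence the maximizers $u(z)$ and $v(z)$ are the smooth solutions of
$$x=u+M(u)y,\qquad y=v+\tilde M(v)x, \tag{6}$$
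where $\tilde M(v)=O(|v|)$. They satisfy $|u|\le2|x|$ and $|v|\le2|y|$. Moreover,
$$T_zG=T_{(u(z),0)}\phi,\qquad T_zK=-T_{(0,v(z))}\phi. \tag{7}$$
In particular, the derivatives of $G,K,R$ of each order are uniformly bounded on a fixed ball.

**Lemma 3** *Let $a,b$ be small, and suppose that $a^2b^2\sup_{Q(a,b)}|R_{xxyy}|=O(\varepsilon)$, as is the case for $\varepsilon=a^2b^2$. Put $X=(x/a,y/b)$. Then, on $Q(a,b)$:*

1. *the $C^2$ norm of $R$ as a function of $X$ is $O(\varepsilon)$;*
2. *for $\psi=C\varepsilon|X|^2$ with $C$ large, both $K+\psi$ and $f+K+\psi$ are convex;*
3. *$f+K$ and $K$ are within $O(\varepsilon)$ of maxima of $O((1+a/\sqrt\varepsilon)^p)$ and $O((1+b/\sqrt\varepsilon)^q)$ affine functions, respectively.*

*Proof* On $\{y=0\}$ we have $u=x$ and $v=0$, so $R$ and $\nabla R$ vanish there by (7). They also vanish on $\{x=0\}$. Integrating $R_{xxyy}$ from these subspaces proves the first claim. The second follows from $f+K=T_wf+G+R$. For the third, restrict $u$ and $v$ in (4) to $\sqrt\varepsilon$-nets of balls of radii $Ca$ and $Cb$. The maxima are interior, so the loss is $O(\varepsilon)$. □

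Different accuracies can be combined because the model can be recentered at a cost no greater than its own error.

**Lemma 4** *Let $a,b$ be small and $w'\in Q(2a,2b)$. There is a frame $LL'$ at $w'$, with*
$$L'=\begin{pmatrix}I+O(a+b)&O(a)\\O(b)&I+O(a+b)\end{pmatrix},$$
*whose function $K'$ satisfies $K'+T_{w'}K-K=O(a^2b^2)$ on $Q(a,b)$.*

*Proof* We work in the coordinates at $w$. Put $M_1=M(u(w'))=O(a)$ and $\tilde M_1=\tilde M(v(w'))=O(b)$. By (6) and (7), $\nabla^2G(w')$ annihilates $E_G=\binom{M_1}{I}$ and $\nabla^2K(w')$ annihilates $E_K=\binom{I}{\tilde M_1}$. Lemma 3 therefore gives
$$E_K^\top H_{w'}E_G=E_K^\top\nabla^2R(w')E_G=O(ab).$$
Since $E_K^\top H_{w'}\binom I0=I+O(a+b)$, there is $E=\binom{M_2}{I}$ with $M_2=M_1+O(ab)$ and $E_K^\top H_{w'}E=0$. Normalizing the blocks $E_K$ and $E$ by right factors $I+O(a+b)$ gives $L'$.

Fix $z\in Q(a,b)$ and put $z_t=w'+Et$. The new $y$-coordinate of $z$ is $O(b)$. Hence, for a large constant $C$,
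$$K'(z)=\max_{|t|\le Cb}\{T_{w'}\phi(z)-T_{z_t}\phi(z)\}.$$
Substitute $\phi=G-K+R$. The terms in $R$ are $O(a^2b^2)$, by Lemma 3 on a box of comparable size.

Next, $u(w'+E_Gt)=u(w')$, so $u(z_t)-u(w')=O(ab^2)$. The gradient (5) is $O(a)$ between these two values. By (7), $T_{z_t}G(z)-T_{w'}G(z)=O(a^2b^2)$.

Finally, $T_{z_t}K(z)\le K(z)$, with equality if $v(z_t)=v(z)$. By (6), the latter is a linear system in $t$ with matrix $I+O(ab)$ and right-hand side $O(b)$. So $\max_tT_{z_t}K(z)=K(z)$, and the claim follows. □

## 4 The decomposition

We correct the local model on successively finer scales, in the spirit of convex integration; compare [14]. Fix $\theta\in(0,1)$. For $\lambda\in(0,1)$ set
$$\varepsilon_j=\lambda^j,\qquad a_j=\varepsilon_j^{(1-\theta)/2},\qquad b_j=\varepsilon_j^{\theta/2}.$$
Let $\mu$ and $\mu_-$ be the larger and the smaller of $a_{j+1}/a_j$ and $b_{j+1}/b_j$. Then $\varepsilon_j=a_j^2b_j^2$ and $\lambda=\mu^2\mu_-^2$. We first choose $\lambda$ so that $\mu$ is small in terms of $n$. We then choose a large starting level $j_0$ and a large constant $A$, and put $\delta_j=2A\varepsilon_{j+1}$.

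We build a tree whose root $o$, at level $j_0$, is a point close to $\Omega'$ together with a bounded frame. A node $\alpha$ of level $j$ has a center $w_\alpha$ and a frame. These determine the function $K_\alpha$, the box $Q_\alpha=Q(a_j,b_j)$, and the coordinates
$$X_\alpha=(x/a_j,\ y/b_j),\qquad Y_\alpha=(2x/a_{j+1},\ 2y/b_{j+1}).$$
Its children $\beta$ correspond to the indices $i$ of (3) for $U=Q_\alpha$ and $Y=Y_\alpha$, and we write $V_\beta=V_i$. The center of $\beta$ is the point where $Y_\alpha=i$, and its frame is given by Lemma 4.

Since $\sum_{j\ge j_0}(a_j+b_j)$ is small, the frames stay bounded. The block form in Lemma 4 gives
$$Y_\alpha-i=2\big(I+O(a_j+b_j)\big)X_\beta.$$
Hence $\{|Y_\alpha-i|_\infty\le1\}\subset Q_\beta$. The doubled boxes satisfy $2Q_\beta\subset2Q_\alpha$, and a point lies in $2Q_\beta$ for at most $11^n$ children of $\alpha$. We record two consequences.

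- **(P1)** The boxes of the descendants $d\ge1$ levels below $\alpha$ have $Y_\alpha$-diameter at most $C_n(2\mu)^{d-1}$, and they cover each point at most $11^{nd}$ times.
- **(P2)** We have $\operatorname{vol}Q_\alpha=2^na_j^pb_j^q|\det H_{w_\alpha}|^{-1/2}$, and the last factor varies by at most a factor $2$ over the tree.

**Lemma 5** *There are functions $F_\alpha$ on $Q_\alpha$ such that $F_\alpha$ and $f+F_\alpha$ are convex, $|F_\alpha-K_\alpha|\le A\varepsilon_j$, and*
$$F_\alpha\ \text{is the gluing, with }\delta=\delta_j,\text{ of the functions }F_\beta+T_{w_\beta}K_\alpha. \tag{8}$$
*Moreover, on $V_\beta$, the function $F_\beta+T_{w_\beta}K_\alpha-K_\alpha$ is bounded in absolute value by $\delta_j$ and is $\delta_j$-Lipschitz in $Y_\alpha$.*

*Proof* Let $\|\cdot\|_\alpha$ be the sum of the uniform norm and the Lipschitz constant in $X_\alpha$, both taken on $Q_\alpha$. By Lemma 4,
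$$\Delta_\beta=K_\beta+T_{w_\beta}K_\alpha-K_\alpha=O(\varepsilon_j).$$
Its $X_\alpha$-derivatives of order $m$ are $O((a_j+b_j)^m)$, which is $O(\varepsilon_j)$ for a large fixed $m$. Interpolation on the cube gives $\|\Delta_\beta\|_\alpha\le C\varepsilon_j\le A\varepsilon_{j+1}$.

Truncate the tree at level $l$. At its leaves set $F_\gamma=K_\gamma+\psi_\gamma$ as in Lemma 3, so that $\|F_\gamma-K_\gamma\|_\gamma\le A\varepsilon_l$. Define the other functions by (8).

Suppose that $\|F_\beta-K_\beta\|_\beta\le A\varepsilon_{j+1}$ for the children of $\alpha$. The last assertion of the lemma then holds, because the function in question is $(F_\beta-K_\beta)+\Delta_\beta$. Lemma 1, with $\Theta=K_\alpha$ and $\Theta=f+K_\alpha$, passes both convexity properties to $\alpha$. Since $|i|,|Y_\alpha|\le C_n/\mu_-$ in (3),
$$\|F_\alpha-K_\alpha\|_\alpha\le C_n\delta_j\mu_-^{-2}=2C_n\mu^2A\varepsilon_j\le A\varepsilon_j.$$
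This completes the induction. The truncations at $l$ and $l'>l$ differ by at most $2A\varepsilon_l$ at level $l$, and therefore at all earlier levels. They converge uniformly, and all the assertions pass to the limit. □

The boxes overlap, so counting all nodes would lose a constant factor per level. We show that few nodes matter. Call a node $\gamma$ of level $l$ *live* if there is a point at which, for every ancestor $\alpha$, the child leading to $\gamma$ is present in the maximum (8) and attains it within $2\delta_{l-1}$. Ancestors of live nodes are live.

**Lemma 6** *The number $n_l$ of live nodes of level $l$ is $O(a_l^{-p}b_l^{-q})$.*

*Proof* Fix $l>j_0$. For $\alpha$ of level $j\le l-2$, let $Z_\alpha\subset Q_\alpha$ be the set where two children attain the maximum within $2\delta_{l-1}$.

Suppose first that $\gamma$ is live and that $Q_\gamma$ meets neither $\partial Q_o$ nor $Z_\alpha$ for any such ancestor. Then $Q_\gamma\subset Q_o$. At each of these ancestors in turn, the maximizer on $Q_\gamma$ is unique, hence constant by connectedness. It must be the child $\beta$ leading to $\gamma$, and so $Q_\gamma\subset V_\beta\subset Q_\beta$.

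At the parent, $\gamma$ is the unique maximizer on its core $\{|Y-i|_\infty\le1/4\}$, because there $|Y-i'|^2-|Y-i|^2\ge1/2$ for $i'\ne i$. These cores are therefore disjoint, and there are $O(a_l^{-p}b_l^{-q})$ nodes of this first kind.

Now fix a live $\alpha$ of level $j=l-d$, with $d\ge2$, and let $t=C_n(2\mu)^{d-1}$. Suppose that two children $i\neq i'$ are nearly maximal at each of two points with $Y_\alpha$-coordinates $Y$ and $Y'$. By Lemma 5,
$$10\,|(i-i')^\top(Y-Y')|\le2|Y-Y'|+4\lambda^{d-1}.$$
So the $t$-neighborhood of the set of such points meets each line parallel to $i-i'$ in a set of diameter at most $C_nt$. It also lies in a cube of side $C_n$, and thus has $Y_\alpha$-volume at most $C_nt$.

Only pairs with $|i-i'|_\infty\le2$ occur. Hence the $t$-neighborhood of $Z_\alpha$ has volume at most $C_nt\operatorname{vol}Q_\alpha$. By (P1) and (P2), at most
$$C_n^{\,d}\mu^{d-1}\,\frac{a_j^pb_j^q}{a_l^pb_l^q}$$
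descendants of level $l$ have boxes meeting $Z_\alpha$. The same volume argument bounds the number of boxes meeting $\partial Q_o$ by $O(a_l^{-p}b_l^{-q})$.

The numbers $\nu_l=n_la_l^pb_l^q$ therefore satisfy
$$\nu_l\le C+\sum_{d=2}^{l-j_0}C_n^{\,d}\mu^{d-1}\nu_{l-d}.$$
For small $\mu$ the coefficients sum to at most $1/2$, so $\nu_l$ is bounded. □

**Theorem 1** *Let $f$ be a saddle of signature $(p,q)$ and let $\theta\in(0,1)$. There is a decomposition such that, for all $\varepsilon\in(0,1]$,*
$$N(f_1,\varepsilon)\le C\varepsilon^{-(p+\theta q)/2},\qquad N(f_2,\varepsilon)\le C\varepsilon^{-(q+(1-\theta)p)/2}. \tag{9}$$
*For $\theta=q/n$, both exponents equal $n/2-pq/(2n)$.*

*Proof* Fix $l>j_0$. At each node $\gamma$ of level $l$, replace $F_\gamma$ by the piecewise-affine approximation of $K_\gamma$ from Lemma 3. The change is at most $2A\varepsilon_l=\delta_{l-1}$. Now recompute (8) up to the root. No function changes by more than $\delta_{l-1}$, so Lemma 1 still applies at each node.

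We obtain a convex function $h$ within $\delta_{l-1}$ of $F_o$. At any point, following maximizing children from the root leads to a live node of level $l$. By Lemmas 3 and 6, the number of pieces of $h$ is at most
$$Cn_l(b_l/\sqrt{\varepsilon_l})^q\le C\varepsilon_l^{-q/2}a_l^{-p}.$$
Starting instead from the approximations of $f+K_\gamma$, we approximate $f+F_o$ equally well with $C\varepsilon_l^{-p/2}b_l^{-q}$ pieces.

Each root box contains a ball of fixed radius about its center. Place roots on a sufficiently fine fixed grid, and glue their functions over $\Omega'$ with a large fixed $\delta$. This gives $F$ with $F$ and $f+F$ convex. Glue the approximations in the same way; the numbers of pieces at most add. Lemma 2 then yields $f_1$ and $f_2$, independent of $l$, that satisfy (9) at $\varepsilon=2\delta_{l-1}$ for all large $l$. Monotonicity in $\varepsilon$ completes the proof. □

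*Remark 1* The bundles can be taken nested. Accumulating the cuts for $\varepsilon=1,\frac12,\frac14,\dots$ changes only the constants in (9).

## 5 Optimality properties

Choose affine coordinates $(x,y)$ in which a given interior point of $\Omega$ is $0$ and $H_0=I_{p,q}$. Let $B\subset\Omega$ be a small ball about $0$ on which $\|H_z-I_{p,q}\|\le1/10$. Let $\pi_z\eta$ denote the $y$-part of $H_z\eta$.

Consider any model (1) of *accuracy* $\varepsilon$, meaning $|f-g+h|\le\varepsilon$ on $\Omega$. The *cells* of $g$ and $h$ are their full-dimensional regions of linearity in $B$. If $z\pm v\in B$ and $v$ is within angle $\pi/8$ of the $y$-space, convexity of $g$ gives
$$h(z+v)+h(z-v)-2h(z)\ge\tfrac12|v|^2-4\varepsilon. \tag{10}$$
Chords of $h$-cells in such directions thus have length at most $6\sqrt\varepsilon$. The same holds for $g$ and the $x$-space. Fubini's theorem gives
$$s\ge c\varepsilon^{-p/2},\qquad k\ge c\varepsilon^{-q/2}. \tag{11}$$

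The finer bounds rest on an inequality among nine function values.

**Lemma 7** *Fix $\Lambda\ge1$ and let $B$ be small enough. Suppose that $h$ is affine on $[z,z']$, and that $g$ is affine on $[z-\eta,z+\eta]$ and on $[z'-\eta',z'+\eta']$. Suppose also that these segments lie in $B$ and that $\pi_z\eta=\pi_{z'}\eta'$. Then, with $\xi=z'-z$ and $m=|\xi||\eta|$,*
$$S_z(\xi,\eta)+\Lambda m|H_z(\xi,\eta)|\le C\varepsilon+C(|\xi|+|\eta|)m^2. \tag{12}$$
*The constant does not increase when $B$ shrinks.*

*Proof* Put $\kappa=-\frac14\Lambda m\operatorname{sign}H_z(\xi,\eta)$, $\zeta=\eta'-\eta+\kappa\xi$ and $Z=(\kappa,\zeta)$. For $0\le r\le1$ and $|t|\le1/2$, let
$$\Phi(r,t)=(1,0)+r(0,\xi)+t(0,\eta)+rtZ.$$
Write $\hat\varphi(\tau,v)=\tau\varphi(z+v/\tau)$ for the perspective of $\varphi$. Then $\hat g\circ\Phi$ is convex in $t$, and affine in $t$ for $r=0,1$. Likewise, $\hat h\circ\Phi$ is convex in $r$, and affine in $r$ for $t=0$.

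Take the second difference in both variables, with step $1/2$. The result is nonpositive for $\hat g\circ\Phi$ and nonnegative for $\hat h\circ\Phi$. It is therefore at most $32\varepsilon$ for $\hat f\circ\Phi$. Hence at some $(r,t)$,
$$\partial_r^2\partial_t^2(\hat f\circ\Phi)=\nabla^4\hat f[\Phi_r,\Phi_r,\Phi_t,\Phi_t]+4\nabla^3\hat f[\Phi_r,\Phi_t,Z]+2\nabla^2\hat f[Z,Z]\le512\varepsilon.$$

Let $d=|\xi|+|\eta|+|\zeta|$, which is small with $B$. We have
$$\Phi=(1,0)+O(d),\qquad \Phi_r\otimes\Phi_t=(0,\xi)\otimes(0,\eta)+O(d(m+|\zeta|)).$$
Up to an error $O(d(m^2+|\zeta|^2))$, the mixed derivative thus equals
$$\nabla^4f(z)[\xi,\xi,\eta,\eta]+4\nabla^3f(z)[\xi,\eta,\zeta]-4\kappa H_z(\xi,\eta)+2H_z(\zeta,\zeta).$$
With $\omega=H_z\zeta+\nabla^3f(z)[\xi,\eta]$, this expression is
$$S_z(\xi,\eta)+\Lambda m|H_z(\xi,\eta)|+2\omega^\top H_z^{-1}\omega.$$

Now $|\zeta|\le C(m+|\omega|)$, and Taylor's formula gives $H_{z'}\eta'-H_z\eta=\omega+O(d(m+|\omega|))$. By hypothesis, $|\omega_y|\le Cd(m+|\omega|)$. Also $2\omega^\top H_z^{-1}\omega\ge\frac32|\omega|^2-4|\omega_y|^2$. For small $B$ we conclude that
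$$S_z(\xi,\eta)+\Lambda m|H_z(\xi,\eta)|+|\omega|^2\le C\varepsilon+Cdm^2.$$
Finally, use $d\le C(|\xi|+|\eta|+|\omega|)$ and $C|\omega|m^2\le|\omega|^2+C^2m^4$. □

We now take $n=2$. For each cell, fix a unit vector along a diameter. For almost every $z\in B$, this defines vectors $e(z)$ for its $h$-cell and $\tilde e(z)$ for its $g$-cell.

By (10), a cell of diameter $d$ has area $O(d\sqrt\varepsilon)$, and hence width $O(\sqrt\varepsilon)$ across that diameter. Consequently,
$$\operatorname{vol}\{z\in B:[z-te(z),z+te(z)]\text{ is not interior to an }h\text{-cell}\}\le Ckt\sqrt\varepsilon. \tag{13}$$
Outside this set, the map $z\mapsto z+te(z)$ is injective and preserves area. The analogous statements hold for $g$, $\tilde e$ and $s$.

**Lemma 8** *Let $a,b\ge\sqrt\varepsilon$. Outside a subset of $B$ of area at most $C(ka+sb)\sqrt\varepsilon$,*
$$|\Sigma(z,e(z))|\le C\Big(a+b+\frac{\varepsilon}{a^2b^2}\Big).$$

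*Proof* Let $W$ be the set of $z$ for which $z\pm8ae(z)$ and $z\pm8b\tilde e(z)$ are interior to the respective cells of $z$. By (13), outside a set of the stated area, the three points $z$, $z'=z+ae(z)$ and $z+b\tilde e(z)$ all lie in $W$.

On $W$, the chord bound keeps $\tilde e$ at angle at least $\pi/8$ from the $x$-axis, so $|\pi_z\tilde e(z)|\ge1/4$. We may therefore apply Lemma 7 with $\Lambda=1$, $\eta=b\tilde e(z)$, and a multiple $\eta'$ of $\tilde e(z')$ of length at most $8b$. Apply it also to $-f$ and the model $h-g$, using the point $z+b\tilde e(z)$. Together these give
$$|S_z(e,\tilde e)|+|H_z(e,\tilde e)|\le C\Big(a+b+\frac{\varepsilon}{a^2b^2}\Big).$$
If the right-hand side is not small, the claim is trivial. Otherwise $\tilde e=\sigma e^*+O(|H_z(e,\tilde e)|)$ with $|\sigma|\ge c$, and the claim follows. □

**Lemma 9** *Suppose that $|\Sigma|+|\Sigma'|\ge c_0>0$ for all points of $B$ and all unit directions. There is $c>0$ with the following property. If $0<\tau\le c$ and $|\Sigma(z,e(z))|\le\tau$ outside a set of area at most $\frac14\operatorname{vol}B$, then $k\tau\sqrt\varepsilon\ge c$.*

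*Proof* Put $t=8\tau/c_0$. If $k\tau\sqrt\varepsilon$ is small, (13) yields points $z$ and $z+te(z)$ in the same cell at both of which the inequality holds. Then
$$|\Sigma'(z,e(z))|\le2\tau/t+Ct\le c_0/4+C\tau.$$
For small $\tau$ this contradicts the hypothesis. □

So far only one accuracy has been involved. For a fixed decomposition, the cells at different accuracies must also be nearly parallel.

**Theorem 2** *Let $f$ be a twisted planar saddle. No decomposition satisfies both*
$$N(f_1,\varepsilon)N(f_2,\varepsilon)=o(\varepsilon^{-3/2})\qquad\text{and}\qquad N(f_i,\varepsilon)=o(\varepsilon^{-3/4})\ \text{ for some }i\in\{1,2\}.$$
*In particular, every decomposition satisfies*
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{3/4}\big(N(f_1,\varepsilon)+N(f_2,\varepsilon)\big)>0,$$
*and neither bound in (9) can be improved to $o(\cdot)$ while the other is kept.*

*Proof* Suppose that both relations hold. By symmetry, let $i=2$. Center $B$ at the point of Definition 3, so that Lemma 9 applies. For $\varepsilon_j=2^{-j}$, let $g_j$ and $h_j$ be smallest cutting-plane approximations of $f_1$ and $f_2$ within $\varepsilon_j$. Denote their sizes by $s_j,k_j$ and the direction field of $h_j$ by $e_j$.

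Put
$$\gamma_j=(s_jk_j\varepsilon_j^{3/2})^{1/3}\to0,\qquad a=\frac{\gamma_j}{k_j\sqrt{\varepsilon_j}},\qquad b=\frac{\gamma_j}{s_j\sqrt{\varepsilon_j}}.$$
By (11), $a,b=O(\gamma_j)$, while $ab=\sqrt{\varepsilon_j}/\gamma_j$. Lemma 8 applies for large $j$ and shows that
$$\Sigma(z,e_j(z))\to0\quad\text{in measure on }B. \tag{14}$$

Let $\chi>0$, and take $j$ so large that $k_l\le\chi\varepsilon_l^{-3/4}$ for all $l\ge j$. Put
$$t_l=c_1\chi^{-1}\varepsilon_l^{1/4}\,2^{-(l-j)/8}.$$
For a small $c_1$ independent of $\chi$ and $j$, the exceptional sets (13) for the pairs $(h_l,t_l)$, $l\ge j$, have total area at most $\frac14\operatorname{vol}B$. Let $z$ lie outside all of them.

The function $v\mapsto h_l(z+v)+h_l(z-v)-2h_l(z)$ is convex and even. It vanishes at $t_{l+1}e_l(z)$. It is at most $4\varepsilon_l$ at $t_{l+1}e_{l+1}(z)$, because $|h_l-h_{l+1}|\le\varepsilon_l$; this is where we use that $f_2$ is fixed.

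Let $\vartheta_l\in[0,\pi/2]$ be the angle between the lines spanned by $e_l(z)$ and $e_{l+1}(z)$. By convexity, the function is at most $4\varepsilon_l$ on the disc of radius $t_{l+1}\sin(\vartheta_l/2)$. Now (10) gives
$$\vartheta_l\le C\sqrt{\varepsilon_l}/t_{l+1}\le C\chi\,\varepsilon_j^{1/4}\,2^{-(l-j)/8}.$$
Sum over $l$, and use a subsequence in (14) that converges almost everywhere. Since $\Sigma(z,\cdot)$ is even and Lipschitz on the unit circle, we obtain
$$|\Sigma(z,e_j(z))|\le C\chi\varepsilon_j^{1/4}$$
for almost every such $z$. Lemma 9 yields $c\le Ck_j\chi\varepsilon_j^{3/4}\le C\chi^2$, which is false for small $\chi$.

For the last assertion, note that for $n=2$ the exponents in (9) sum to $3/2$. Either one is below $3/4$, or both equal $3/4$. □

**Corollary 1** *If $f$ is a twisted planar saddle and $f_1,f_2$ are $C^2$ in $\operatorname{int}\Omega$, then $N(f_1,\varepsilon)+N(f_2,\varepsilon)\ge c/\varepsilon$, with $c>0$ depending on the decomposition.*

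*Proof* If $\nabla^2f_i$ is positive definite somewhere, the cells of an $\varepsilon$-approximation of $f_i$ in a small disc there have diameter $O(\sqrt\varepsilon)$. The bound follows.

Otherwise both Hessians have rank one, since their difference has rank two. By the constant rank theorem, near the point of Definition 3 there are $C^1$ coordinates $(u,v)$ in which $\nabla f_i$ depends only on $u$. Points with the same gradient have the same cut. Hence the cuts with $u\in\sqrt\varepsilon\,\mathbb Z$ approximate $f_i$ within $O(\varepsilon)$ on a small disc. There are $O(\varepsilon^{-1/2})$ of them, contradicting Theorem 2 on that disc. □

In higher dimensions we use a sign condition.

**Theorem 3** *Let $f$ be a saddle with $p\ge q$. Suppose that, at some interior point $z_0$, we have $S_{z_0}(\xi,\eta)>0$ for all nonzero $\xi,\eta$ with $H_{z_0}(\xi,\eta)=0$. Then every model (1) of accuracy $\varepsilon$ satisfies*
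$$s^pk^q\ge c\,\varepsilon^{-(p^2+pq+q^2)/2}.$$
*The same holds for $p\le q$ with the opposite sign of $S$.*

This matches (9) for every $\theta$. For each signature, one of the functions $\frac12(|x|^2-|y|^2)\pm|z|^4$ satisfies the hypothesis on a small ball.

*Proof* The second case follows from the first applied to $-f$. By compactness, for a large $\Lambda$ the left-hand side of (12) is at least $cm^2$ near $z_0$. After shrinking $B$, every configuration in Lemma 7 therefore satisfies
$$|\xi||\eta|\le C_1\sqrt\varepsilon. \tag{15}$$

The $g$-cells of volume at least $\operatorname{vol}B/(2s)$ cover at least half of $B$. Shrink each by the factor $1/2$ about the center of its John ellipsoid, and call the union $W$. Then $\operatorname{vol}W\ge c$. Each $z\in W$ has a centered ellipsoid $\mathcal E_z$ of volume at least $c/s$ such that $z+\mathcal E_z$ lies in a $g$-cell.

The chord bound applies to the kernel of $\pi_z$. Hence $\mathcal A_z=\pi_z\mathcal E_z\subset\mathbb R^q$ has volume at least
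$$\mathcal V=c\,\varepsilon^{-p/2}/s.$$
Let $r_z\ge c\mathcal V^{1/q}$ be its longest semiaxis, and let $\Gamma_z$ be the set of unit vectors $u$ with $r_zu/2\in\mathcal A_z$. A fixed fraction of $\mathcal A_z$ lies outside the ball of radius $r_z/2$. So $\Gamma_z$ has spherical measure at least $c\mathcal Vr_z^{-q}$, using counting measure if $q=1$.

Choose an $h$-cell $D$ with $\operatorname{vol}(D\cap W)\ge c/k$. By Vitali's covering lemma, there are disjoint balls with centers $z_i\in D\cap W$ and radii $t_i=5C_1\sqrt\varepsilon/r_{z_i}$ whose fivefold enlargements cover $D\cap W$.

The sets $\Gamma_{z_i}$ are disjoint. Indeed, suppose that $u\in\Gamma_{z_i}\cap\Gamma_{z_l}$ with $r_{z_i}\le r_{z_l}$. Then $r_{z_i}u/2\in\mathcal A_{z_i}\cap\mathcal A_{z_l}$. This gives a configuration with $|\xi|\ge t_i$ and $|\eta|\ge r_{z_i}/4$, contrary to (15).

Thus $\sum_ir_{z_i}^{-q}\le C/\mathcal V$. The chord bound for $D$ and the inequality $p\ge q$ now give
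$$\frac ck\le C\varepsilon^{q/2}\sum_it_i^p\le C\varepsilon^{n/2}\sum_ir_{z_i}^{-p}\le C\varepsilon^{n/2}\mathcal V^{-p/q}.$$
Substituting the value of $\mathcal V$ proves the theorem. □

## 6 The price of a fixed decomposition

Let $N^*(f,\varepsilon)$ be the minimum of $N(f_1,\varepsilon)+N(f_2,\varepsilon)$ over all decompositions, which may now depend on $\varepsilon$.

**Theorem 4** *Let $f$ be a twisted planar saddle such that $\Sigma(z,\cdot)$ takes both signs for every $z\in\Omega$. Then $N^*(f,\varepsilon)=\Theta(\varepsilon^{-7/10})$. Consequently, every decomposition satisfies*
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{1/20}\,\frac{N(f_1,\varepsilon)+N(f_2,\varepsilon)}{N^*(f,\varepsilon)}>0,$$
*and this upper limit is finite for the decomposition of Theorem 1 with $\theta=1/2$.*

*Proof* For the lower bound, take $a=b=\varepsilon^{1/5}$ in Lemma 8. Either $(s+k)\varepsilon^{7/10}\ge c$, or Lemma 9 applies with $\tau=C\varepsilon^{1/5}$ and gives the same conclusion.

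For the upper bound, we may assume that the sign condition holds on $\Omega''$. The map $\xi\mapsto\xi^*$ exchanges the two arcs of directions on which $H_z(\xi,\xi)$ is positive and negative. It preserves the sign of $\Sigma$, because $S$ is symmetric. So $\Sigma(z,\cdot)$ takes both signs on the open positive arc.

Fix two directions on that arc with opposite signs. For all $w$ near $z$, the closed arc between them contains a zero of $\Sigma(w,\cdot)$, and $H_w$ is uniformly positive on it. By compactness, every $w\in\Omega''$ has a uniformly bounded frame whose columns satisfy $S_w(L_1,L_2)=0$.

In such a frame, (6) and (7) give $G_{yy}=\phi_{xy}^2/\phi_{xx}$ on $\{y=0\}$ and $K_{xx}=-\phi_{xy}^2/\phi_{yy}$ on $\{x=0\}$. Hence, at the origin,
$$R_{xxyy}=\phi_{xxyy}-2\phi_{xxy}^2+2\phi_{xyy}^2=S_w(L_1,L_2)=0.$$
Lemma 3 therefore applies on $Q(Cr,Cr)$ with $\varepsilon=r^5$.

Use these frames at the points of $r\mathbb Z^2$. Glue the functions $K+\psi$ over $\Omega'$, with $Y=z/r$ and $\delta=Cr^2$, and glue the piecewise-affine approximations likewise. There are $O(r^{-2})$ boxes, each contributing $O(r/\sqrt\varepsilon)$ pieces. Lemmas 1 and 2 give $N^*(f,C\varepsilon)=O(\varepsilon^{-7/10})$. The remaining assertions follow from Theorems 1 and 2. □

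*Example 1* Let
$$f(x,y)=\tfrac12(x^2-y^2)+x^3y+x^2y^2(x+y).$$
At the origin $\Sigma(0,\xi)=12\xi_1\xi_2|\xi|^2$, and $\Sigma'(0,\cdot)=12$ at both coordinate unit vectors. The hypotheses of Theorem 4, which are open conditions, thus hold on a small disc. There the best total exponent is $1$ for a decomposition with $C^2$ components, $3/4$ for an arbitrary fixed decomposition, and $7/10$ for one that depends on $\varepsilon$.

*Remark 2* If $\Sigma(z,\cdot)$ is definite at some point, Theorems 1 and 3 give $N^*(f,\varepsilon)=\Theta(\varepsilon^{-3/4})$. Fixing the decomposition then costs only a constant factor. This case and that of Theorem 4 together form an open dense set of planar saddles. Indeed, a semidefinite $\Sigma(z,\cdot)$ becomes definite after adding a small multiple of $|\cdot-z|^4$ to $f$, and otherwise Proposition 1 applies.

## 7 Conclusions

Every smooth saddle with nonsingular Hessian has a decomposition for which both bundles grow more slowly than the classical order $\varepsilon^{-n/2}$. The rate obtained is optimal in the worst case for each signature, and for generic saddles in the plane. In the latter case it cannot be attained with $C^2$ components. Generically in the plane, the price of committing to one decomposition is either a constant or, along a sequence of accuracies, a factor of order $\varepsilon^{-1/20}$.

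These results concern uniform approximation and do not bound the iterations of the method in [7]. Theorem 2 requires each component to be approximated, so it does not cover models that rely on cancellation between the two errors. The generic exponents for $n\ge3$ remain open, as does the question whether (9) can be attained with $C^{1,1}$ components.
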